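# Unstable Poles and the Long-Horizon Conservatism of Data-Driven Worst-Case Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Turan, Guo and Ferrari-Trecate bound the worst-case tracking cost of a linear plant by an LMI built from noiseless historical data. When measurement noise and actuator disturbances obey separate energy bounds, the LMI can overestimate the min-max cost. We ask which property of the plant governs the largest overestimation factor over all recent data, references and bounds. We assume positive definite weights and no input or output constraints.

For a single-input single-output plant with a simple, real, strictly dominant unstable pole, we compute the limit of this factor as the recent window and the horizon grow. It is given by a Poisson integral of the Bode magnitude, and it equals one exactly when the magnitude is constant. We also find its maximum over such plants of order $n$. This maximum is $4/3$ for $n=1$ and grows as $\Theta(e^{4Kn/\pi})$, where $K$ is Catalan's constant and $e^{4K/\pi}\approx3.21$.

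For any number of inputs and outputs, the factor tends to one if the plant is stable and the ratio of the noise bound to the disturbance bound stays bounded. If a simple real unstable pole dominates, one additional multiplier makes the LMI asymptotically exact.

## I. Introduction

A sufficiently rich trajectory of a controllable linear system can replace its model [2]. This fact underlies data-enabled predictive control [3] and its robust variants [4], [5].

The work [1] uses it for worst-case tracking with noiseless historical data and noisy recent data. With one quadratic bound on the measurement noise, the min-max problem is equivalent to an LMI. With a second bound on actuator disturbances, the LMI is only sufficient. The authors of [1] point out this conservatism but do not quantify it.

The S-procedure with two constraints has been widely studied [6]. It is lossless for homogeneous constraints [7], [8], for complex variables [9], under suitable symmetry [10], and for a particular real Chebyshev-center problem [11]. The work [12] decides whether a given instance has a gap. Approximation ratios for related semidefinite relaxations appear in [13], [14]. These depend on the centers and radii of the constraint sets, and they degenerate when the intersection becomes thin. They therefore give no guarantee that is uniform in the recent data.

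For dynamical systems, Megretski and Treil [15] proved losslessness for shift-invariant quadratic forms on square-integrable signals. One might expect the gap in [1] to close at long horizons for the same reason. However, the recent data add linear terms and fix a time origin, so their theorem does not apply.

We show that the answer depends on the poles of the plant. Consider the largest ratio between the LMI value and the min-max cost, in the unconstrained problem with energy bounds and positive definite weights.

1. If a simple real unstable pole dominates, the ratio has a limit, which we determine. For single-input single-output (SISO) plants it is a Poisson integral formula, similar in form to classical feedback limitations [16] (Theorem 8).
2. Among SISO plants of this class and of order $n$, the worst is $(z+1)^n/((z-a)(z-1)^{n-1})$. Its limit is exponential in $n$ (Theorem 9).
3. For stable plants the ratio tends to one, provided the noise bound is at most a fixed multiple of the disturbance bound (Theorem 11). If a simple complex unstable pair dominates, the ratio has an asymptotic bound that depends only on that pair (Theorem 12).
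4. In the setting of item 1, a third multiplier removes the gap asymptotically (Theorem 13).

To our knowledge, the conservatism of this design has not previously been expressed through the frequency response of the plant.

Sections II and III give the preliminaries and the problem formulation. Section IV contains the main results, and Section V their generalizations. Examples are given in Section VI and conclusions in Section VII.

**Notation.** We write $\mathrm{col}$ for vertical concatenation, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\rho(A)$ for the spectral radius. Matrix inequalities are in the semidefinite order. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the plant, the weights and the fixed parameters $\varrho,\beta$ below. It never depends on the horizons, the instance or the parameter $\theta$. An unlabelled limit is taken as both horizons tend to infinity, at arbitrary rates.

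## II. Preliminaries on Data-Based Trajectories

Consider a controllable and observable plant of order $n\ge1$,
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$
with transfer matrix $G(z)$. The times $-T_{\rm ini},\dots,-1$ are *recent* and the times $0,\dots,T_f-1$ are *future*. We assume that $T_{\rm ini}$ is at least the lag of (1).

For each pair of horizons, we assume a noiseless historical trajectory whose input is persistently exciting of order $T_{\rm ini}+T_f+n$. Split its Hankel matrix into recent and future rows as $H=\mathrm{col}(U_p,Y_p,U_f,Y_f)$. By [2], $\mathrm{range}(H)$ is exactly the space of trajectories of (1) on the recent and future times.

Let the columns of $M$ be a basis of $\mathrm{range}(H^\top)$. We identify a vector $g$ with the trajectory $HMg$. For weights $Q>0$ and $R>0$, put $\bar Q=I\otimes Q$, $\bar R=I\otimes R$ and
$$E_1=Y_pM,\qquad E_2=\begin{bmatrix}U_p\\U_f\end{bmatrix}M,\qquad Z=\begin{bmatrix}\bar R^{1/2}U_f\\ \bar Q^{1/2}Y_f\end{bmatrix}M.\tag{2}$$
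Thus $E_1g$ is the recent output, $E_2g$ is the entire input, and $Zg$ is the weighted future. Let $Lu$ be the trajectory with zero recent part and future input $u$. Then $E_1L=0$ and $E_2Lu=\mathrm{col}(0,u)$.

Observability, applied at the two ends of the recent window, gives
$$\|x_{-T_{\rm ini}}\|+\|x_0\|\le c\|g\|_E,\qquad \|g\|_E\triangleq\|E_1g\|+\|E_2g\|.\tag{3}$$
In particular, $\|\cdot\|_E$ is a norm.

## III. Problem Formulation

We use the setting of [1, Sec. V-B] with energy bounds, as in the simulations of [1]. An *instance* consists of recent data $(u_{\rm ini},y_{\rm ini})$, a reference $r$ and bounds $b_1,b_2$.

A noise $w$ and a disturbance $(d_{\rm ini},d)$ are *feasible* if $(u_{\rm ini}-d_{\rm ini},y_{\rm ini}-w)$ is a trajectory and
$$\|w\|^2\le b_1,\qquad \|d_{\rm ini}\|^2+\|d\|^2\le b_2 .$$
Let $g$ be that trajectory, continued with future input $-d$. Put $e_1=y_{\rm ini}$ and $e_2=\mathrm{col}(u_{\rm ini},0)$. The feasible set $\mathcal F$ is then described by
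$$s_i(g)\triangleq b_i-\|e_i-E_ig\|^2\ge0,\qquad i=1,2.\tag{4}$$

Under the control $u$, the plant follows $g+Lu$. With $\bar r=\mathrm{col}(0,\bar Q^{1/2}r)$, the tracking cost and its min-max value are
$$J(u,g)=\|Z(g+Lu)-\bar r\|^2,\qquad \gamma^\star=\min_u\max_{g\in\mathcal F}J(u,g).\tag{5}$$
Up to a linear change of coordinates, the design in [1] computes
$$\gamma_{\rm LMI}=\inf_{u,\gamma,\ \alpha\ge0}\big\{\gamma:\ J(u,g)+\alpha_1s_1(g)+\alpha_2s_2(g)\le\gamma\ \text{ for all }g\big\}.\tag{6}$$
A Schur complement turns (6) into an LMI. Clearly $\gamma_{\rm LMI}\ge\gamma^\star$.

**Definition 1.** An instance is *admissible* if some $g$ satisfies (4) strictly. For $\beta\in(0,\infty]$, the *conservatism* $\Gamma_\beta$ is the supremum of $\gamma_{\rm LMI}/\gamma^\star$ over admissible instances with $b_1\le\beta b_2$.

Admissible instances have $\gamma^\star>0$, because $d$ can vary and $R>0$. The number $\Gamma_\beta$ depends on the plant, the weights and the horizons, but not on the historical data.

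**Problem P1.** Determine the long-horizon behavior of $\Gamma_\beta$ in terms of $G$.

## IV. Conservatism Analysis

Section IV-A collects finite-horizon estimates that serve as tools. Section IV-B reduces them to an estimation problem for one mode. Section IV-C solves that problem, and Section IV-D maximizes the result over plants.

### A. Finite-Horizon Estimates

Let $\mathcal P$ be the orthogonal projector onto $\mathrm{range}(ZL)^\perp$, and define
$$f(g)\triangleq\min_uJ(u,g)=\|\mathcal P(Zg-\bar r)\|^2,\qquad F=\mathcal PZ .$$

**Lemma 2.** *For an admissible instance,*
$$\gamma_{\rm LMI}=\max_{g,\ \Sigma\ge0}\big\{f(g)+\mathrm{tr}(Z\Sigma Z^\top):\ \mathrm{tr}(E_i\Sigma E_i^\top)\le s_i(g),\ i=1,2\big\}.\tag{7}$$
*Every random vector $\mathbf g$ with values in $\mathcal F$ and mean $\bar g$ satisfies*
$$\gamma^\star\ge f(\bar g)+\mathbb E\|Z(\mathbf g-\bar g)\|^2.\tag{8}$$

*Proof.* In the variables $(g,\Sigma+gg^\top)$, the constraint set of (7) is convex, compact and strictly feasible. For fixed $u$, semidefinite duality shows that the infimum in (6) equals the maximum of $J(u,g)+\mathrm{tr}(Z\Sigma Z^\top)$ over this set. This function is affine in the new variables and convex in $u$. The minimax theorem gives (7).

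For (8), note that $\mathbb EJ(u,\mathbf g)=J(u,\bar g)+\mathbb E\|Z(\mathbf g-\bar g)\|^2$ for every $u$. ∎

For $\theta\in(0,1)$, define the Hilbert norm
$$\|h\|_\theta^2=\frac{\|E_1h\|^2}{\theta}+\frac{\|E_2h\|^2}{1-\theta}\ \ge\ \|h\|_E^2 .$$
Let $\lambda_1(\theta)\ge\lambda_2(\theta)$ be the two largest squared singular values of $Z$ when its domain carries this norm. Let $\lambda_{\mathcal V}(\theta)$ be the largest one for the restriction of $Z$ to a subspace $\mathcal V$. Finally, put
$$\mathcal K=\ker E_1+\ker E_2,\qquad \mu(\theta)=\max\{\lambda_2(\theta),\lambda_{\mathcal K}(\theta)\}.$$

**Lemma 3.** *Let $\kappa,\varepsilon>0$ satisfy $\lambda_1(\theta)\le\kappa\mu(\theta)$ and $\|Fq\|^2\le\varepsilon\mu(\theta)\|q\|_\theta^2$ for all $\theta\in(0,1)$ and $q\in\mathcal K$. Then $\Gamma_\infty\le\max\{\kappa,1+\varepsilon\}$. Moreover, every admissible instance satisfies*
$$\gamma^\star\ge\big(s_1(g)+s_2(g)\big)\inf_\theta\mu(\theta)\qquad\text{for all }g\in\mathcal F.\tag{9}$$

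*Proof.* For a subspace $\mathcal V\neq\{0\}$ and $\bar s_1,\bar s_2>0$, we have
$$\max_{h\in\mathcal V,\ \|E_ih\|^2\le\bar s_i}\|Zh\|^2=\inf_\theta\lambda_{\mathcal V}(\theta)\Big(\frac{\bar s_1}{\theta}+\frac{\bar s_2}{1-\theta}\Big).\tag{10}$$
Indeed, by the homogeneous S-procedure ([7], [8, Lemma 2]), the left side is the infimum of $\alpha_1\bar s_1+\alpha_2\bar s_2$ over all $\alpha\ge0$ with $\sum_i\alpha_i\|E_ih\|^2\ge\|Zh\|^2$ on $\mathcal V$. It suffices to consider positive $\alpha$, and each of these is a multiple of some $(1/\theta,1/(1-\theta))$.

Take $(g,\Sigma)$ feasible in (7) with $s_1(g),s_2(g)>0$. By admissibility, such pairs are dense in the feasible set.

As $q$ ranges over $\mathcal K$, the vectors $E_1q$ and $E_2q$ range independently over $E_1\mathcal K$ and $E_2\mathcal K$. We can therefore choose $q\in\mathcal K$ so that $g_0=g-q$ satisfies
$$\bar e_i\triangleq e_i-E_ig_0\ \perp\ E_i\mathcal K,\qquad i=1,2.$$
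Then $\bar s_i\triangleq s_i(g_0)=s_i(g)+\|E_iq\|^2>0$. The subspace
$$\mathcal V=\{h:\ \bar e_1^\top E_1h/\bar s_1=\bar e_2^\top E_2h/\bar s_2\}$$
contains $\mathcal K$ and has codimension at most one. Hence $\lambda_{\mathcal V}\ge\mu$.

Let $h$ attain (10), and let $\eta$ be the common value of $\bar e_i^\top E_ih/\bar s_i$. Then
$$s_i(g_0+th)\ge\bar s_i(1+2\eta t-t^2),\qquad i=1,2.$$
The roots of $1+2\eta t-t^2$ have opposite signs. The zero-mean distribution on them has variance one. Thus (8) and (10) give
$$\gamma^\star\ge f(g_0)+\inf_\theta\mu(\theta)\Big(\frac{s_1(g)}{\theta}+\frac{s_2(g)}{1-\theta}+\|q\|_\theta^2\Big).\tag{11}$$
This implies (9), by density.

For every $\theta$, the constraints of (7) give
$$\mathrm{tr}(Z\Sigma Z^\top)\le\lambda_1(\theta)\Big(\frac{s_1(g)}\theta+\frac{s_2(g)}{1-\theta}\Big).$$
We also have
$$f(g)\le\big(\sqrt{f(g_0)}+\|Fq\|\big)^2\le(1+\varepsilon)\big(f(g_0)+\|Fq\|^2/\varepsilon\big).$$
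So (11) yields $\gamma^\star\ge f(g)/(1+\varepsilon)+\mathrm{tr}(Z\Sigma Z^\top)/\kappa$, and (7) completes the proof. ∎

The lower bound uses recent data for which the two constraints are almost tangent.

**Lemma 4.** *Let $\theta\in(0,1)$, $\nu\ne0$ and $e_1,e_2$ satisfy*
$$E_1^\top e_1=\theta\nu,\qquad E_2^\top e_2=-(1-\theta)\nu.\tag{12}$$
*Then $\Gamma_\beta\ge\lambda_1(\theta)/\lambda_{\nu^\perp}(\theta)$ for every $\beta>\|e_1\|^2/\|e_2\|^2$.*

*Proof.* Since $E_1L=0$, (12) gives $e_2^\top E_2L=0$. The future part of $e_2$ therefore vanishes, so $(e_1,e_2)$ defines recent data.

Write $\theta_1=\theta$ and $\theta_2=1-\theta$. Take $r=0$ and $b_i=\|e_i\|^2+\theta_i\delta^2$ with small $\delta>0$. Then
$$\frac{s_1(g)}{\theta_1}=\delta^2+2\nu^\top g-\frac{\|E_1g\|^2}{\theta_1},\qquad \frac{s_2(g)}{\theta_2}=\delta^2-2\nu^\top g-\frac{\|E_2g\|^2}{\theta_2}.$$
This instance is admissible and has $b_1\le\beta b_2$. Every feasible $g$ satisfies $\|g\|_\theta^2\le2\delta^2$ and $|\nu^\top g|\le\delta^2/2$. The choice $u=0$ gives
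$$\gamma^\star\le2\delta^2\big(\lambda_{\nu^\perp}(\theta)+O(\delta)\big).$$

Now fix any $h$ with $\|h\|_\theta^2<2$, and choose $g_1$ with
$$4\nu^\top g_1=\|E_1h\|^2/\theta_1-\|E_2h\|^2/\theta_2 .$$
For $g=\delta^2g_1$ and $\Sigma=\delta^2hh^\top$, both constraints of (7) satisfy
$$s_i(g)-\mathrm{tr}(E_i\Sigma E_i^\top)=\theta_i\delta^2\big(1-\tfrac12\|h\|_\theta^2\big)-O(\delta^4).$$
Hence $\gamma_{\rm LMI}\ge\delta^2\|Zh\|^2$ for small $\delta$. Let $\delta\to0$, and then take the supremum over $h$. ∎

### B. Reduction to the Dominant Mode

**Definition 5.** An eigenvalue $a$ of $A$ is a *dominant pole* if it is simple, $|a|>1$, and all eigenvalues other than $a$ and $\bar a$ have smaller modulus.

In this subsection we assume that a dominant pole exists. Write $T=(T_{\rm ini},T_f)$, with $T_f\ge2$.

Choose coordinates $x=(x^a,x^o)$ with $A=\mathrm{diag}(A_a,A_o)$, and partition $B$ and $C$ accordingly. If $a$ is real, then $A_a=a$. Otherwise $A_a$ is $|a|$ times the planar rotation by $\arg a$. Fix $\varrho$ with $\max\{1,\rho(A_o)\}<\varrho<|a|$.

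For a trajectory $h$ with input $v$, the amplitude of the dominant mode is
$$\Xi h\triangleq A_a^{-T_f}x^a_{T_f}=x_0^a+\sum_{k=0}^{T_f-1}A_a^{-k-1}B_av_k.\tag{13}$$
For $\theta\in[0,1]$, define the symmetric matrix $\Pi_T(\theta)$ by
$$\xi^\top\Pi_T(\theta)\xi=\min\big\{\theta\|p_1\|^2+(1-\theta)\|p_2\|^2:\ E_1^\top p_1+E_2^\top p_2=\Xi^\top\xi\big\}.\tag{14}$$

Testing the constraint on $\mathrm{range}(L)$ fixes the future part of $p_2$. The rest of the constraint says that $p_1$ and the recent part of $p_2$ reproduce $\xi^\top x_0^a$ on every trajectory. Therefore
$$\Pi_T(\theta)=P_{T_{\rm ini}}(\theta)+(1-\theta)\sum_{k=1}^{T_f}A_a^{-k}B_aB_a^\top(A_a^{-k})^\top.\tag{15}$$
Here $P_{T_{\rm ini}}(\theta)$ is the error covariance of the best linear unbiased estimate of $x_0^a$, when the recent outputs and inputs carry independent white errors of variances $\theta$ and $1-\theta$. We denote the chord of $\Pi_T$ by
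$$\bar\Pi_T(\theta)=\theta\,\Pi_T(1)+(1-\theta)\,\Pi_T(0).$$

**Lemma 6.**

1. *For $\theta\in(0,1)$, the maximum of $(\xi^\top\Xi h)^2/\|h\|_\theta^2$ over all $h\neq0$ is $\xi^\top\Pi_T(\theta)\xi$. Its maximum over $\mathcal K\setminus\{0\}$ is $\xi^\top\bar\Pi_T(\theta)\xi$.*
2. *We have $I/c\le\Pi_T(\theta)\le cI$. Moreover, $\Pi_T$ converges uniformly on $[0,1]$ to a continuous function $\Pi$.*

*Proof.* The first identity is least-norm duality.

At $\theta=1$ the vector $p_2$ has no cost, and the constraint in (14) reduces to $p_1^\top E_1h=\xi^\top\Xi h$ on $\ker E_2$. Hence $\xi^\top\Pi_T(1)\xi$ is the maximum of $(\xi^\top\Xi h)^2/\|E_1h\|^2$ on $\ker E_2$. The symmetric statement holds at $\theta=0$. The two kernels are orthogonal for $\|\cdot\|_\theta$, which proves the second identity.

The lower bound on $\Pi_T(0)$ follows from (15) and controllability. For $\Pi_T(1)$, use the zero-input trajectory $x_k^a=A_a^k\xi$, $x^o_k=0$. It has $\Xi h=\xi$ and $\|E_1h\|\le c\|\xi\|$. Concavity of (14) in $\theta$ extends the lower bound to $[0,1]$.

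Estimators can be padded with zeros, so $P_{T_{\rm ini}}$ is nonincreasing in $T_{\rm ini}$. This gives the upper bound and a pointwise limit.

The function $\xi^\top P_{T_{\rm ini}}(\theta)\xi$ and its limit are both infima of nonnegative affine functions of $\theta$. They are concave and upper semicontinuous, and hence continuous on $[0,1]$. Dini's theorem and polarization give uniform convergence. The sum in (15) converges as well. ∎

Define $Z_0\xi=\mathrm{col}\big(0,\{Q^{1/2}C_aA_a^k\xi\}_{k=0}^{T_f-1}\big)$ and $W=Z_0^\top Z_0$. Observability gives $|a|^{2T_f}I/c\le W\le c|a|^{2T_f}I$.

**Lemma 7.** *For every $h$,*
$$\|Zh-Z_0\Xi h\|\le c\varrho^{T_f}\|h\|_E,\qquad \|Fh\|\le c\|h\|_E.\tag{16}$$
*As $T_f\to\infty$, uniformly in $T_{\rm ini}$ and $\theta$,*
$$\lambda_1(\theta)\sim\lambda_{\max}(W\Pi_T(\theta)),\qquad \lambda_{\mathcal K}(\theta)\sim\lambda_{\max}(W\bar\Pi_T(\theta)).$$
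*If $a$ is not real, then also $\lambda_2(\theta)\sim\lambda_{\min}(W\Pi_T(\theta))$. For large $T_f$ we have $\inf_\theta\mu(\theta)\ge|a|^{2T_f}/c$, and one may take $\varepsilon=c|a|^{-2T_f}$ in Lemma 3.*

*Proof.* For $0\le k<T_f$, (13) gives
$$y_k-C_aA_a^k\Xi h=-\sum_{l=k}^{T_f-1}C_aA_a^{k-l-1}B_av_l+C_ox_k^o+Dv_k.$$
The sum is a convolution of $v$ with a summable sequence. By (3), $\|x^o_k\|\le c\varrho^k\|h\|_E$. This proves the first bound in (16).

The number $\|Fh\|^2$ is at most the cost of steering $x_0$ to zero in $n$ steps. Together with (3), this proves the second bound.

By (16), replacing $Z$ with $Z_0\Xi$ changes each singular value, on any subspace, by at most $c\varrho^{T_f}$. By Lemma 6, the nonzero squared singular values of $Z_0\Xi$ are the eigenvalues of $W\Pi_T(\theta)$. On $\mathcal K$ they are the eigenvalues of $W\bar\Pi_T(\theta)$. All of these are at least $|a|^{2T_f}/c$, and the remaining claims follow. ∎

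### C. Main Result

For real $a$ with $|a|>1$, define the Poisson kernel and the associated geometric mean
$$\pi_a(\omega)=\frac1{2\pi}\frac{a^2-1}{|e^{j\omega}-a|^2},\qquad \mathcal M_a(\varphi)=\exp\int_{-\pi}^{\pi}\pi_a(\omega)\log\varphi(e^{j\omega})\,d\omega .$$

**Theorem 8.** *Suppose that the plant has a real dominant pole $a$. Then, for all $Q,R>0$,*
$$\lim\Gamma_\infty=\sup_{\beta<\infty}\liminf\Gamma_\beta=\Lambda\triangleq\max_{0\le\theta\le1}\frac{\Pi(\theta)}{\theta\Pi(1)+(1-\theta)\Pi(0)}.\tag{17}$$
*If the plant is also SISO, then*
$$\boxed{\ \Lambda=\max_{0\le\theta\le1}\frac{\mathcal M_a\big(\theta+(1-\theta)|G|^2\big)}{\theta+(1-\theta)\,\mathcal M_a(|G|^2)}\ }\tag{18}$$
*and $\Lambda=1$ if and only if $|G|$ is constant on the unit circle.*

*Proof. Upper bound.* Here $W$ and $\Pi_T$ are scalars. By Lemmas 6 and 7, $\lambda_1/\lambda_{\mathcal K}$ converges uniformly to the ratio in (17). Lemma 3 gives $\limsup\Gamma_\infty\le\Lambda$.

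*Lower bound.* We may assume $\Lambda>1$. Let $\theta\in(0,1)$ attain the maximum in (17), and fix a window length $T_0$. For this window and $\xi=1$, let $(p_1^0,p_2^0)$ and $(p_1^1,p_2^1)$ attain (14) at the parameter values $0$ and $1$.

The future parts of these two pairs coincide, and their recent parts can be chosen independently of $T_f$. After padding with zeros, both pairs satisfy the constraint in (14) for every $T_{\rm ini}\ge T_0$. Hence
$$\nu\triangleq E_1^\top(p_1^0-p_1^1)=-E_2^\top(p_2^0-p_2^1).$$
Thus (12) holds with $e_1=\theta(p_1^0-p_1^1)$ and $e_2=(1-\theta)(p_2^0-p_2^1)$. The norms of these vectors do not depend on $T$.

For $h\perp\nu$ we have $\Xi h=(p_1^1)^\top E_1h+(p_2^0)^\top E_2h$. The Cauchy–Schwarz inequality gives
$$(\Xi h)^2\le\bar\Pi_{(T_0,T_f)}(\theta)\,\|h\|_\theta^2\qquad\text{for all }h\perp\nu .$$
For large $T_0$ and $T_f$, the constant on the right is smaller than $\Pi_T(\theta)$. Lemma 6 then shows that $\nu\ne0$.

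By (16), $\lambda_{\nu^\perp}(\theta)\le(1+o(1))W\bar\Pi_{(T_0,T_f)}(\theta)$. Lemmas 4 and 7 now provide a finite $\beta$, depending on $T_0$, such that
$$\liminf\Gamma_\beta\ge\frac{\Pi(\theta)}{\lim_{T_f\to\infty}\bar\Pi_{(T_0,T_f)}(\theta)}.$$
The right side tends to $\Lambda$ as $T_0\to\infty$. Since $\Gamma_\beta\le\Gamma_\infty$, this proves (17).

*SISO plants.* Write $G=\mathsf n/\mathsf d$ with coprime polynomials, where $\mathsf d=(z-a)\mathsf d_1$ is monic of degree $n$. Let $z$ act as the forward shift. In controller form, a trajectory has input $\mathsf d(z)\ell$ and output $\mathsf n(z)\ell$, where $\ell$ is a free scalar sequence. The ratio (17) is unaffected by the scaling of $x^a$. We may therefore take $x^a=\mathsf d_1(z)\ell$, so that $B_a=1$.

Put $\mathsf p=\sum_{k<0}p_{1,k}z^k$ and $\mathsf q=\sum_{k<0}p_{2,k}z^k$. These weights reproduce $x_0^a$ exactly when
$$\mathsf p\,\mathsf n+\mathsf q\,\mathsf d=\mathsf d_1 .$$
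By coprimeness, this identity forces $\mathsf d_1$ to divide $\mathsf p$ in $\mathbb R[z,z^{-1}]$. Comparing degrees, the solutions over all window lengths are exactly
$$\mathsf p=\mathsf d_1\phi,\qquad \mathsf q=\frac{1-\mathsf n\phi}{z-a},\qquad \phi=z^{-n}\psi(1/z),$$
where $\psi$ is a real polynomial with $\psi(1/a)=a^n/\mathsf n(a)$.

As $T_f\to\infty$, the future part of $p_2$ has transform $\sum_{k\ge0}a^{-k-1}z^k=1/(a-z)$. The whole of $p_2$ then has transform $-\mathsf n\phi/(z-a)$. Parseval's identity gives
$$\Pi(\theta)=\frac1{a^2-1}\inf_\psi\int_{-\pi}^\pi\big(\theta|\mathsf d|^2+(1-\theta)|\mathsf n|^2\big)|\psi|^2\,\pi_a\,d\omega .$$

Szegő's theorem [17, Ch. IV], transported to the point $1/a$ by a disk automorphism, states the following. For continuous $\varphi\ge0$, the infimum of $\int\varphi|\psi|^2\pi_a\,d\omega$ over polynomials with $\psi(1/a)=1$ is $\mathcal M_a(\varphi)$. Our weight is even in $\omega$, so real polynomials suffice by convexity. Therefore
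$$\Pi(\theta)=\frac{a^{2n}}{(a^2-1)\,\mathsf n(a)^2}\,\mathcal M_a\big(\theta|\mathsf d|^2+(1-\theta)|\mathsf n|^2\big).\tag{19}$$
Since $\mathcal M_a$ is multiplicative, (18) follows.

Finally, $x\mapsto\log(\theta+(1-\theta)e^x)$ is strictly convex for $\theta\in(0,1)$. By Jensen's inequality, the ratio in (18) exceeds one for these $\theta$ unless $|G|$ is constant. If $|G|$ is constant, the ratio equals one. ∎

### D. The Worst Plant of Each Order

Let $\langle\cdot\rangle$ denote the average over $|\zeta|=1$. Let $K=\sum_{k\ge0}(-1)^k/(2k+1)^2$ be Catalan's constant.

**Theorem 9.** *Fix a real $a$ with $|a|>1$. Over SISO plants of order $n$ with dominant pole $a$, the maximum of $\Lambda$ is*
$$\Lambda_n=\max_{0\le t\le1}\exp\Big\langle\log\big(t|1+\zeta|^{2n}+(1-t)|1-\zeta|^{2n-2}\big)\Big\rangle.\tag{20}$$
*It is independent of $a$ and is attained by*
$$G(z)=\frac{(z+1)^n}{(z-a)(z-1)^{n-1}}.$$
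*Moreover, $\tfrac12e^{4K(n-1)/\pi}\le\Lambda_n\le e^{4Kn/\pi}$.*

*Proof.* The map $\zeta=(az-1)/(a-z)$ preserves the unit circle, fixes $\pm1$ and sends $a$ to infinity. It carries $\pi_a\,d\omega$ to normalized arc length. In this variable $G=\tilde{\mathsf n}/\tilde{\mathsf d}$, with polynomials of degrees $n$ and $n-1$.

Let $\mathsf u$ and $\mathsf v$ be $\log|\tilde{\mathsf n}|^2$ and $\log|\tilde{\mathsf d}|^2$ with their means subtracted. Put $\Psi_t(x)=\log(1-t+te^x)$. The substitution $1-t=\theta/(\theta+(1-\theta)\mathcal M_a(|G|^2))$ turns (18) into
$$\log\Lambda=\max_t\langle\Psi_t(\mathsf u-\mathsf v)\rangle=\max_t\big\langle\log(te^{\mathsf u}+(1-t)e^{\mathsf v})\big\rangle.\tag{21}$$

Each root contributes to $\mathsf u$ or $\mathsf v$ a term $\log|1-b\zeta|^2$ with $|b|\le1$. By the Poisson formula, this term is an average of $\log|1-\eta\zeta|^2$ over a probability measure on $|\eta|=1$. Hence $\mathsf u-\mathsf v$ is an average of functions of the form
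$$n\log|1-\eta\zeta|^2-(n-1)\log|1-\eta'\zeta|^2,\qquad|\eta|=|\eta'|=1 .$$
The function $\Psi_t$ is convex and Lipschitz. By Jensen's inequality and Fubini's theorem, it suffices to bound $\langle\Psi_t(\cdot)\rangle$ on these functions.

The distributions of the two summands do not depend on $\eta$ and $\eta'$. For given distributions, the mean of a convex function of a sum is largest when the summands are similarly ordered [18]. This happens for $\eta=-1$ and $\eta'=1$, since both summands are then nonincreasing in $|\arg\zeta|$. Thus $\Lambda\le\Lambda_n$. The stated plant has $\tilde{\mathsf n}\propto(1+\zeta)^n$ and $\tilde{\mathsf d}\propto(1-\zeta)^{n-1}$, so it attains the bound.

For the growth rate, put $m(\zeta)=\max\{|1+\zeta|,|1-\zeta|\}\ge1$. The argument of the logarithm in (20) is at most $m^{2n}$. For $t=1/2$ it is at least $m^{2n-2}/2$. It remains to note that
$$\langle\log m\rangle=\frac2\pi\int_0^{\pi/2}\log\big(2\cos\tfrac\omega2\big)\,d\omega=\frac{2K}\pi .\qquad∎$$

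The constant $e^{2K/\pi}=1.7916\ldots$ is known from the polynomial inequalities of Arestov [19] and Boyd [20].

**Remark 10.** The instances that realize the lower bound nearly exhaust both energy bounds. Also, the exponential loss concerns the guarantee returned by (6). The true worst-case cost of an optimal input $u$ of (6) is at most $4\gamma^\star$.

This follows from a standard argument, based on the feasibility of relaxed Chebyshev centers [21]. If $(g,\Sigma)$ attains (7), then $g\in\mathcal F$ and $u$ minimizes $J(\cdot,g)$. The minimizer $u^\star$ of (5) therefore satisfies
$$\|ZL(u-u^\star)\|^2=J(u^\star,g)-f(g)\le\gamma^\star,$$
and the triangle inequality gives the claim.

## V. Generalizations

The results of this section hold for any number of inputs and outputs. Sections V-A and V-B treat other pole locations. Section V-C removes the gap found in Theorem 8.

### A. Plants with No Poles Outside the Unit Circle

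**Theorem 11.** *Fix $\beta<\infty$.*

1. *If $\rho(A)<\varrho<1$, then $\Gamma_\beta\le1+c\,(T_f^{-2}+\varrho^{T_{\rm ini}})$.*
2. *If $\rho(A)=1$, then $\Gamma_\beta=1+O(T_f^{-1/2})$ for each fixed $T_{\rm ini}$.*

*Proof.* Let $\sigma=\|ZL\|$, and let $\sigma_p$ be the norm of the zero-state input-output map on the recent window. Put $\chi=(\sqrt\beta+\sigma_p)^2$. We first show that every $g\in\mathcal F$ satisfies
$$\gamma^\star\ge f(g)+\sigma^2s_2(g),\qquad \gamma^\star\ge\sigma^2s_1(g)/\chi.\tag{22}$$

Replace the future input of $g$ by $\pm v$, where $\|v\|^2=s_2(g)$ and $\|ZLv\|=\sigma\|v\|$. Both resulting trajectories are feasible, and $f$ does not depend on the future input. So (8) gives the first inequality.

Next, let $g'$ have input $e_2$ and the same state as $g$ at time $-T_{\rm ini}$. Then $s_2(g')=b_2$ and
$$s_1(g')\ge b_1-(\sqrt{b_1}+\sigma_p\sqrt{b_2})^2\ge s_1(g)-\chi b_2 .$$
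Take $t=s_1(g)/(\chi b_2)\in[0,1]$. By concavity, the point $(1-t)g+tg'$ has $s_1\ge0$ and $s_2\ge s_1(g)/\chi$. The first inequality of (22), applied at this point, gives the second.

Now suppose that
$$\|Zh\|\le\sigma\big(\|E_2h\|+\eta\|h\|_E\big)\qquad\text{for all }h,\tag{23}$$
and put $\eta'=4\eta+2\eta^2$. The objective in (7) is then at most
$$f(g)+\sigma^2s_2(g)+\eta'\sigma^2\big(s_1(g)+s_2(g)\big).$$
By (22), $\Gamma_\beta\le1+\eta'(1+\chi)$. In both parts of the theorem $\chi$ is bounded, so it remains to estimate $\eta$.

*Part 1.* Let $\sigma_\infty^2=\max_{|z|=1}\lambda_{\max}(R+G^*QG)$. Split $h$ into its forced and free responses from time $-T_{\rm ini}$. By (3),
$$\|Zh\|\le\sigma_\infty\|E_2h\|+c\varrho^{T_{\rm ini}}\|h\|_E .$$
Since $\sigma^2\ge\lambda_{\max}(R)$, it suffices to prove $\sigma^2\ge\sigma_\infty^2-c/T_f^2$.

Complex test inputs are allowed, because $ZL$ is real. Use $\phi_ke^{j\omega k}v_*$, where the frequency $\omega$ and the unit vector $v_*$ attain $\sigma_\infty$. Here $\phi_k=\sin\frac{\pi(k+1)}{T_f+1}$ at future times, and $\phi_k=0$ otherwise.

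The cost of this input over all $k\ge0$ is $\sum_l\hat c_l\sum_k\phi_k\phi_{k+l}$, where the coefficients $\hat c_l$ decay exponentially and sum to $\sigma_\infty^2$. Moreover,
$$\sum_k\phi_k\phi_{k+l}=\|\phi\|^2-\tfrac12\sum_k(\phi_{k+l}-\phi_k)^2=\|\phi\|^2\big(1-O(l^2/T_f^2)\big).$$
Since $\phi_{T_f-i}\le\pi i/T_f$, the cost from time $T_f$ onward is $O(\|x_{T_f}\|^2)=O(T_f^{-2})$. This proves the required bound.

*Part 2.* Let $l$ be the size of the largest Jordan block of $A$ on the unit circle. Splitting $h$ at time $0$ gives
$$\|Zh\|\le\sigma\|E_2h\|+cT_f^{\,l-1/2}\|h\|_E .$$
By minimality, $G$ has a pole of order $l$ at some $e^{j\omega}$. A suitable input $e^{j\omega k}v_*$ produces the output $k^le^{j\omega k}y_*+O(k^{l-1})$ with $y_*\ne0$. Hence $\sigma\ge T_f^{\,l}/c$, and (23) holds with $\eta=O(T_f^{-1/2})$. ∎

### B. A Dominant Complex Pair

A delay rotates an oscillating mode. This gives an approximate form of the symmetry behind the exactness result in [9].

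**Theorem 12.** *Suppose that the plant has a non-real dominant pole $a$. Put $\tau=(|a|^2-1)/|a^2-1|<1$. Then, for any order $n$,*
$$\limsup\Gamma_\infty\le\Big(\frac{1+\tau}{1-\tau}\Big)^2 .$$

*Proof.* Delay by one step a trajectory with horizons $(T_{\rm ini}+1,T_f)$. The result has horizons $(T_{\rm ini},T_f+1)$. Its norm $\|\cdot\|_\theta$ is no larger, and its amplitude (13) is multiplied by $A_a^{-1}$. Lemma 6 therefore gives
$$\Pi(\theta)\ge A_a^{-1}\Pi(\theta)A_a^{-\top}.$$

Likewise, $(A_a^{-T_f})^\top WA_a^{-T_f}$ converges to
$$W_\infty=\sum_{k\ge1}(A_a^{-k})^\top C_a^\top QC_aA_a^{-k}>0,$$
and $W_\infty\ge A_a^{-\top}W_\infty A_a^{-1}$. Since $A_a$ is a scaled rotation, the condition number of $W$ tends to that of $W_\infty$.

A symmetric $2\times2$ matrix $X$ has eigenvalues $t\pm|\eta|$, where
$$t=\tfrac12\mathrm{tr}X,\qquad \eta=\tfrac12(X_{11}-X_{22})+jX_{12}.$$
Either congruence above multiplies $t$ by $|a|^{-2}$, and $\eta$ by $a^{-2}$ or $\bar a^{-2}$. Each of the two inequalities thus implies $|\eta|\le\tau t$. So $\Pi(\theta)$ and $W_\infty$ have condition numbers at most $(1+\tau)/(1-\tau)$.

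By Lemma 7, $\limsup\sup_\theta\lambda_1(\theta)/\lambda_2(\theta)$ is at most the square of this number. Lemma 3 completes the proof. ∎

### C. Removing the Gap with a Third Multiplier

Let $z_1$ be a unit left singular vector of $ZL$ for its largest singular value. Let $m_-$ and $m_+$ be the minimum and maximum of $z_1^\top Zg$ over $\mathcal F$. They are computed from the data by two second-order cone programs.

On $\mathcal F$ we have
$$s_3(g)\triangleq(m_+-z_1^\top Zg)(z_1^\top Zg-m_-)\ge0 .$$
This is a bound-factor product in the sense of [22]. Let $\gamma_3$ be the value of (6) after adding the term $\alpha_3s_3(g)$ with $\alpha_3\ge0$. The size of the LMI is unchanged.

**Theorem 13.** *Suppose that the plant has a real dominant pole $a$, and let $\varrho$ be as in Section IV-B. For all sufficiently large $T_f$, all $T_{\rm ini}$ and all admissible instances,*
$$\gamma^\star\le\gamma_3\le\big(1+c(\varrho/|a|)^{T_f}\big)\gamma^\star .$$

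*Proof.* The first inequality holds because $s_3\ge0$ on $\mathcal F$.

Put $\Delta=(m_+-m_-)/2$. The function $s_3$ has the form (4), with $E_3=z_1^\top Z$ and $b_3=\Delta^2$. It is positive in the interior of $\mathcal F$. The proof of Lemma 2 therefore gives a pair $(g,\Sigma)$, feasible in (7), with
$$\gamma_3=f(g)+\mathrm{tr}(Z\Sigma Z^\top),\qquad z_1^\top Z\Sigma Z^\top z_1\le\Delta^2 .$$
Let $g_m$ be the midpoint of two feasible points attaining $m_\pm$. By (8),
$$\gamma^\star\ge f(g_m)+\Delta^2 .$$

By (9) and Lemma 7, $s_1+s_2\le c|a|^{-2T_f}\gamma^\star$ throughout $\mathcal F$. At the midpoint of $g$ and $g_m$ we have $s_i\ge\|E_i(g-g_m)\|^2/4$. Hence $\|g-g_m\|_E\le c|a|^{-T_f}\sqrt{\gamma^\star}$, and (16) gives
$$f(g)\le f(g_m)+c|a|^{-T_f}\gamma^\star .$$

Put $S=I-z_1z_1^\top$. By (16), $ZL$ is within $c\varrho^{T_f}$ of the rank-one matrix $Z_0\Xi L$. Its second singular value $\|SZL\|$ is thus at most $c\varrho^{T_f}$. It follows that $\|SZ_0\|\,\|\Xi L\|\le c\varrho^{T_f}$.

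We have $\|\Xi L\|\ge\|B_a\|/|a|>0$ and $|\Xi h|\le c\|h\|_E$. With (16), this gives $\|SZh\|\le c\varrho^{T_f}\|h\|_E$ for all $h$. Therefore
$$\mathrm{tr}(SZ\Sigma Z^\top)\le c\varrho^{2T_f}\big(s_1(g)+s_2(g)\big)\le c(\varrho/|a|)^{2T_f}\gamma^\star .$$
Adding the estimates proves the theorem. ∎

## VI. Examples

The following values come from the formulas above, not from simulations.

**A first-order plant.** Let $G=1/(z-a)$ with real $a$ and $|a|>1$. In the variable $\zeta$, this function is proportional to $1+\zeta/a$. The geometric mean $m$ of $1-t+t|1+\zeta/a|^2$ is the larger root of $m^2-m=t(m-t)/a^2$. The right side is at most $m^2/(4a^2)$, with equality at $t=m/2$. By (21),
$$\Lambda=\frac{4a^2}{4a^2-1}.$$
This tends to $4/3$ as $|a|\downarrow1$. By contrast, for $|a|<1$ Theorem 11 gives the limit $1$ at every finite $\beta$.

**The worst plants of low order.** The same computation with $1+\zeta$ in place of $1+\zeta/a$ gives $\Lambda_1=4/3$. For $n=2$, put $s=j\tan(\frac12\arg\zeta)$. The argument of the logarithm in (20) is proportional to $|s^2+ks+\frac12(k^2-1)|^2/|1+s|^4$, where $k\ge1$ satisfies $(k^2-1)^2=16t/(1-t)$. This yields
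$$\Lambda_2=\max_{k\ge1}\frac{(k+1)^4}{16+(k^2-1)^2}\approx3.46 .$$

**Two outputs.** The SISO assumption in Theorem 9 cannot be dropped. Let $z_0>a>1$, and consider the first-order plant
$$G_\eta=\mathrm{col}\Big(\frac{z-z_0}{z-a},\ \eta\Big).$$
Let $\Pi^\eta$ be its function $\Pi$, normalized by $B_a=1$. For $\eta>0$ the second output reveals the input, so $\Pi^\eta(0)=1/(a^2-1)$. Lemma 6 gives $\Pi^\eta(1)=\Pi^0(1)$ and $\Pi^\eta(\theta)\ge\Pi^0(\theta)/(1+\eta^2/\theta)$. Taking $\theta=\eta$ in (17) and using (19), we obtain
$$\liminf_{\eta\downarrow0}\Lambda\ge(a^2-1)\Pi^0(0)=\Big(\frac{az_0-1}{z_0-a}\Big)^2 .$$
This is unbounded as $z_0\downarrow a$.

## VII. Conclusions

With separate energy bounds on noise and disturbances, the long-horizon conservatism of the LMI in [1] depends on the poles of the plant. It vanishes for stable plants when the ratio of the noise bound to the disturbance bound is bounded. For SISO plants with a real dominant pole, it is given by (18) and persists unless the Bode magnitude is flat. Its maximum over that class is exponential in the order, and a third multiplier removes it asymptotically.

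We have not treated repeated or several competing dominant poles, nor stable plants with $\beta=\infty$. We also do not claim that the bounds in Theorems 11 and 12 are sharp.
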